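# Offline Summaries of Time-Constrained Weighted Similarity: Optimal Size at Fixed Accuracy, with Fast Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Time-constrained cosine similarity and Pearson correlation count a common item only if the second user rated it at most $\tau$ time units after the first. Sampling algorithms for these measures keep a timestamp with every sampled rating. For $m$ users, integer timestamps up to $T$ and fixed additive error, answering all pairs and all windows in this way takes order $\log m\cdot\log T$ bits per user.

We show that the product becomes a sum when the users are encoded jointly and offline. For arbitrary real ratings and $1/m\le\varepsilon\le1/2$, we construct a summary with $O(\varepsilon^{-2}\log(1/\varepsilon)\log(mT))$ bits per user on average. The construction is randomized and takes expected polynomial time. The summary answers every pair and every window with additive error $\varepsilon$ in $O(\varepsilon^{-2}\log(mT))$ time.

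For $m^{-0.49}\le\varepsilon\le1/3$ the size is optimal up to the factor $\log(1/\varepsilon)$. In contrast, sketches computed separately for each user need $\Omega(\varepsilon^{-2}\log m\log T)$ bits when $\varepsilon\le 1/6$ and $\varepsilon^{-2}\log(T+1)\le\sqrt m$.

**Keywords:** Influence propagation; Weighted similarity; Sketching; Compact data structures; Lower bounds

## 1. INTRODUCTION

A rating log records who liked what and when, and the timing is the evidence that one user follows another. Kutzkov, Ahmed and Nikitaki [15] captured this by adding a time window to cosine similarity and Pearson correlation. Their sketches store sampled ratings with timestamps, so the window can be chosen at query time.

Suppose the log is to be replaced by a summary that is correct for all pairs and all windows. Sampling then uses about $\log m$ samples per user and spends $\log T$ bits on each. Rounding the timestamps does not help, since a single time unit decides who came first. We ask how far this cost can be reduced while queries remain fast. At fixed accuracy, the answer is a constant number of machine words per user.

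*Related work.*

**Sampling.** STRIP [16] estimates the influence probabilities of Goyal et al. [9] by min-wise hashing, and [15] extends it to small integer ratings. Bessa et al. [3] and Daliri et al. [7] estimate inner products of arbitrary real vectors by coordinated sampling with squared weights. Attaching timestamps to their samples is the best earlier approach we know that has efficient queries. With short fingerprints it uses $O(\varepsilon^{-2}\log m\log(T/\varepsilon))$ bits per user (Section 3). A similar squared logarithm appears in the streaming algorithm of Bhattacharyya, Dey and Woodruff [4] for maximin scores of rankings.

**Compression without time.** Alon and Klartag [2] showed that all inner products among $m$ unit vectors take $\Theta(m\varepsilon^{-2}\log m)$ bits for $m^{-0.49}\le\varepsilon\le0.1$. Separate sketches of the vectors attain this bound. Indyk and Wagner [11] compress distances by describing points relative to other points.

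**Covering numbers.** Rudelson and Vershynin [17] bound the maximum-norm entropy of a function class by its fat-shattering dimension times slightly more than one logarithm. Aiyer et al. [1] state a bound with one logarithm, whose constant may depend on the dimension. Such bounds count possible answer tables, and they provide no efficient encoding or query procedure.

**Tools.** We use stable lotteries and committees from social choice, due to Cheng et al. [6] and Jiang, Munagala and Wang [13]; see also [5]. We also use random landmarks, as in distance oracles [18], and Chinese remainder codes [8].

*Our contribution.*

- The main result (Theorem 2) is a summary of $O(m\varepsilon^{-2}\log(1/\varepsilon)\log(mT))$ bits for $1/m\le\varepsilon\le1/2$. It answers any pair and any window in $O(\varepsilon^{-2}\log(mT))$ time. Neither bound depends on the number of items or on the rating scale.
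- For $m^{-1/2}\le\varepsilon\le1/3$, every summary needs $\Omega(m\varepsilon^{-2}\log(2\varepsilon^2mT))$ bits (Theorem 3). The optimal size for fixed $\varepsilon\le 1/3$ is therefore $\Theta(m\log(mT))$.
- If $\varepsilon\le1/6$ and $\varepsilon^{-2}\log(T+1)\le\sqrt m$, separate sketches such as those of [15] need $\Omega(\varepsilon^{-2}\log m\log T)$ bits each (Theorem 4). Time constraints thus create a gap between separate and joint encoding that ordinary cosine similarity does not have.

The lower bounds are short encoding arguments, and the main work is the construction. It runs offline: we bound the size of the finished summary, and not the memory used to build it.

*Organization of the paper.*

Section 2 gives the definitions. Section 3 reduces the problem to a matrix of timestamps, which Section 4 compresses. Section 5 proves the lower bounds, and Section 6 lists what remains open.

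## 2. PRELIMINARIES

*Notation.*

There are $m\ge2$ users and $n$ items. User $u$ gives each item $i\in I_u$ one real rating $u_i$, at time $t_{ui}\in\{0,\dots,T\}$, where $T\ge1$. We write $\log$ for $\log_2$, put $L=\log(mT)$, and let $[\cdot]$ denote an indicator.

*Similarity measures.*

We represent $u$ by a unit vector $a_u$ supported on $I_u$. For cosine similarity this is the normalized rating vector. For Pearson correlation, the user's mean rating is subtracted on $I_u$ before normalizing. We assume that the norms are nonzero. The *lag profile* of a pair is

$$F_{uv}(\tau)=\sum_{i\in I_u\cap I_v}a_{ui}a_{vi}\,[t_{vi}-t_{ui}\le\tau],\qquad \tau\in\{-T,\dots,T\}.$$

The measures $cos_\Omega$ and $\rho_\Omega$ of [15], with window $\tau\ge0$, both equal

$$sim_\tau(u,v)=F_{uv}(\tau)-F_{uv}(-1).$$

*Hashing and probability.*

Besides the inequalities of Markov, Chebyshev and Hoeffding, we use two published results.

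- **Bernstein's inequality.** If $\bar Y$ is the mean of $k$ independent copies of $Y\in[0,b]$ and $\mathbf E Y^2\le V$, then $\Pr[|\bar Y-\mathbf EY|>d]\le2\exp(-kd^2/(2V+2bd/3))$.
- **Minimal perfect hashing** [10]. For $N$ keys from a universe of size $U$, one can construct in expected polynomial time a function that maps the keys bijectively to $\{1,\dots,N\}$. It occupies $O(N+\log\log U)$ bits and is evaluated in constant time.

*Problem statement.*

A *summary scheme* consists of a randomized encoder and a query procedure. It is *$\varepsilon$-accurate* if, for every input, with probability at least $2/3$ all values $sim_\tau(u,v)$ are returned with additive error at most $\varepsilon$. The lower bounds allow the encoder and the query procedure to share a random string for free. Our construction does not need this.

A scheme uses *separate sketches* if it stores one string per user and a query reads only the strings of its two users. Each string depends only on that user's identifier, timed ratings and the shared random string.

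Query time is measured on a RAM with words of $\Theta(L)$ bits. The encoder may sample uniform reals and use exact real arithmetic.

## 3. FROM WEIGHTED RATINGS TO A MATRIX OF TIMESTAMPS

This section adapts the weighted MinHash estimator of [3], using the rejection form of coordinated sampling [14]. It reduces everything in a sample except the timestamp to $O(\log(1/\alpha))$ bits. Here $\alpha$ is an accuracy parameter, and $1/\alpha\ge10$ is an integer.

### 3.1 Algorithm

One *column* of the sample is drawn as follows. Generate independent points $(i,h,f)$, uniform in $\{1,\dots,n\}\times(0,1]\times\{1,\dots,\alpha^{-2}\}$. User $u$ takes the first point with $h\le a_{ui}^2$ and sets $\zeta_u=a_{ui}/\sqrt h$. She records three values:

- the fingerprint $f_u=f$;
- the timestamp $s_u=t_{ui}$;
- a weight $z_u$, which is $0$ if $|\zeta_u|>1/\alpha$, and otherwise is $\zeta_u$ rounded toward zero to a multiple of $\alpha$.

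A nonzero weight satisfies $1\le|z_u|\le1/\alpha$. For a pair $(u,v)$ define $\lambda=s_v-s_u$ and

$$X=\begin{cases}z_uz_v/\min(z_u^2,z_v^2)&\text{if }f_u=f_v\text{ and }z_uz_v\ne0,\\0&\text{otherwise.}\end{cases}$$

Also let $M=\sum_i\max(a_{ui}^2,a_{vi}^2)\in[1,2]$.

### 3.2 Theoretical analysis

**Lemma 1.** *We have $|X|\le1/\alpha$, $\mathbf EX^2\le3$ and $|\Pr[f_u=f_v]-(2/M-1)|\le\alpha^2$. For every $\tau$,*
$$\big|\mathbf E\big(X[\lambda\le\tau]\big)-F_{uv}(\tau)/M\big|\le6\alpha.$$

*Proof.* A nonzero $|X|$ is the ratio of the larger of $|z_u|,|z_v|$ to the smaller, so it is at most $1/\alpha$.

Let $A$ be the event that both users take the same point. The first point acceptable to either user has $(i,h)$ uniform in a region of measure $M$. Hence $A$ occurs at item $i$ with probability $\min(a_{ui}^2,a_{vi}^2)/M$, and $\Pr[A]=(2-M)/M$. Outside $A$ the fingerprints agree with conditional probability $\alpha^2$. This proves the claim about fingerprints.

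Put $R=0$ outside $A$. On $A$ put
$$R=\frac{a_{ui}a_{vi}}{\min(a_{ui}^2,a_{vi}^2)}=\frac{\zeta_u\zeta_v}{\min(\zeta_u^2,\zeta_v^2)}.$$
Then $\mathbf E(R[\lambda\le\tau])=F_{uv}(\tau)/M$ and $\mathbf ER^2\le\sum_i\max(a_{ui}^2,a_{vi}^2)/M=1$. We compare $X$ with $R$ in three cases.

1. Outside $A$, the contribution to $\mathbf E|X-R|$ is at most $\alpha^2/\alpha=\alpha$. The contribution to $\mathbf EX^2$ is at most $1$.
2. On $A$ with both weights nonzero, $|z|\le|\zeta|\le(1+\alpha)|z|$ for both users, so $|X-R|\le\alpha|R|$. The two contributions are at most $\alpha$ and $(1+\alpha)^2\le2$.
3. On $A$ with a zero weight, $X=0$ and $|R|\le\max(|\zeta_u|,|\zeta_v|)$, and this maximum exceeds $1/\alpha$. Each $\zeta^{-2}$ is uniform on $(0,1]$. So the contribution to $\mathbf E|X-R|$ is at most $2\int_0^{\alpha^2}x^{-1/2}dx=4\alpha$.

Adding the three cases completes the proof. □

The next failure probability does not depend on $T$. This will let us work with very few columns later.

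**Lemma 2.** *Let $(X,\lambda)$ be any random pair with $|X|\le1/\alpha$, $\mathbf EX^2\le4$ and $\lambda\in\{-T,\dots,T\}$. Take $k$ independent copies. With probability at least $1-(18/\alpha)e^{-\alpha^2k/9}$,*
$$\frac1k\sum_cX_c^2\le\mathbf EX^2+1\quad\text{and}\quad\max_\tau\Big|\frac1k\sum_cX_c[\lambda_c\le\tau]-\mathbf E\big(X[\lambda\le\tau]\big)\Big|\le4\alpha.$$

*Proof.* Let $X^+$ and $X^-$ be the positive and negative parts of $X$. Each function $\phi^\pm(\tau)=\mathbf E(X^\pm[\lambda\le\tau])$ is nondecreasing with values in $[0,2]$. The level sets of $\lfloor\phi^\pm/\alpha\rfloor$ form at most $2/\alpha+1$ intervals.

At an endpoint of such an interval, apply Bernstein's inequality with $(b,V,d)=(1/\alpha,4,\alpha)$. The empirical mean deviates by more than $\alpha$ with probability at most $2e^{-\alpha^2k/9}$. If no endpoint deviates, monotonicity gives error at most $2\alpha$ for each sign and every $\tau$.

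For $X^2$, the parameters $(\alpha^{-2},4\alpha^{-2},1)$ give the same probability bound. In total there are at most $8/\alpha+5\le9/\alpha$ events. □

Draw $k_0=\lceil9\alpha^{-2}\ln(18m^5/\alpha)\rceil$ independent columns, called the *master sample*. For a pair $(u,v)$, let $\hat J$ be the fraction of columns with equal fingerprints, and put
$$\hat M=\frac2{1+\hat J},\qquad G_{uv}(\tau)=\frac1{k_0}\sum_cX_c[\lambda_c\le\tau].$$
By Hoeffding's inequality, $\hat J$ is within $\alpha$ of its mean except with probability $m^{-5}$. Combine this with Lemmas 1 and 2 and a union bound. With probability at least $1-2m^{-3}\ge1-m^{-2}$, all pairs and all $\tau$ satisfy

$$\frac1{k_0}\sum_cX_c^2\le4,\qquad|G_{uv}(\tau)-F_{uv}(\tau)/M|\le10\alpha,\qquad|\hat M-M|\le4\alpha.\tag{1}$$

Storing the whole master sample gives the sampling bound quoted in the introduction.

## 4. COMPRESSING THE TIMESTAMPS

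We now have an $m\times k$ matrix $(s_{uc})$ of timestamps. Since the $X_c$ have bounded mean square, a query only needs to decide whether $s_{vc}-s_{uc}\le\tau$ in most columns $c$.

*The new approach.*

Each user stores a few *guides*, which are rows of other users shifted by constants. In each column she records only which guide comes closest to her timestamp from below. Guides are expensive to name, but all columns share them. We draw them from a small set of rows that are stored exactly.

This handles all but about $k^2$ partners per user. These exceptional pairs are too numerous to store explicitly. However, they are few enough to be served by about $\log k$ columns, so we repeat the construction on a smaller sample. The pairs that fail twice are handled by a Chinese remainder code.

### 4.1 Rounding to guides

Fix vectors $x,y_1,\dots,y_m\in\{0,\dots,T\}^k$. A vector $\tilde x\le x$ is *$\eta$-faithful to $y_v$* if, for every integer $\sigma$, at most $\eta k$ columns $c$ satisfy

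$$\tilde x_c<y_{vc}+\sigma\le x_c.\tag{2}$$

A *guide* with index $v$ is a pair $g=(v,\sigma)$ with $\sigma\in\{x_c-y_{vc}:1\le c\le k\}$. Its value in column $c$ is $g_c=y_{vc}+\sigma$. There are at most $mk$ guides.

It suffices to check (2) for guides. Indeed, raising $\sigma$ to the least number $x_c-y_{vc}\ge\sigma$ preserves (2) in every column where it held. If there is no such number, (2) holds in no column.

For a set $P$ of guides define
$$x^P_c=\max\big(\{0\}\cup\{g_c:g\in P,\ g_c\le x_c\}\big).$$

Part (a) below is a weak form of the committee theorem of [13], with columns as voters and guides as candidates. Part (b) confines the committee to a sparse random set, at the price of a number of exceptions that is independent of $m$ and $T$.

**Lemma 3.** *Let $0<\eta\le1/2$, $\theta=\eta/6$, $K=\lceil(8/\theta)\ln(1/\theta)\rceil$ and $D=\lceil18k^2/\theta^2\rceil$.*

*(a) One can find a set $P$ of at most $K$ guides such that $x^P$ is $\eta$-faithful to every $y_v$.*

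*(b) There is a set $B$ of at most $D$ indices with the following property. Let $\Lambda$ contain each index independently with probability $1/k$. With probability at least $1-1/k$, one can find a set $P$ of at most $K$ guides with indices in $\Lambda$ such that $x^P$ is $\eta$-faithful to $y_v$ for every $v\notin B$.*

*Both procedures take time polynomial in $m,k,1/\eta,L$, and failure in (b) is detected.*

*Proof.* For a guide with $g_c\le x_c$, let $S_c(g)=\{g':g_c\le g'_c\le x_c\}$. For fixed $c$ these sets are nested.

**Step 1: weighting the guides.** Give every guide weight $1$, and run $N=\max\{D,\lceil2\theta^{-1}\log(mk)\rceil\}$ rounds. In round $r$, let $p_r$ be the normalized weights, or zero if all weights vanish. Call $g$ *exposed* in column $c$ if $g_c\le x_c$ and $p_r(S_c(g))<\theta$. Let $e_r(g)$ be the fraction of columns in which $g$ is exposed, and multiply the weight of $g$ by $1+e_r(g)$.

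For (b) we add one rule. Once the guides of an index $v$ have total mass at least $N/D$ under $p_1+\dots+p_r$, we put $v$ into $B$ and set their weights to zero. For (a), let $B=\emptyset$.

Let $p=\frac1N\sum_rp_r$, which has total mass at most $1$. In case (b) we have $|B|\le D$, and every index has $p$-mass at most $1/D+1/N\le2/D$.

All guides exposed in column $c$ lie in $S_c(g)$, where $g$ is an exposed guide of least value. Their $p_r$-mass is therefore below $\theta$. So the total weight grows by a factor of at most $1+\theta$ per round. Since $2^t\le1+t$ on $[0,1]$, a guide with index outside $B$ satisfies
$$2^{\sum_re_r(g)}\le mk\,e^{\theta N},\qquad\text{hence}\qquad\frac1N\sum_re_r(g)\le2\theta.$$

Call column $c$ *thin* for $g$ if $g_c\le x_c$ and $p(S_c(g))<\theta/2$. In a thin column, $g$ is exposed in more than half of the rounds. Thus a guide with index outside $B$ has at most $4\theta k$ thin columns.

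**Step 2: a hitting problem.** Let $Z_c$ be the smallest set $S_c(g)$ of $p$-mass at least $\theta/2$, if one exists. Suppose $x^P_c<g_c\le x_c$.

If $Z_c$ does not exist, then $c$ is thin for $g$. If $P$ meets $Z_c$, then $S_c(g)$ omits a member of $Z_c$. It is then a proper subset of $Z_c$, and again $c$ is thin for $g$. Since $\eta=6\theta$, it suffices to find a set $P$ that misses at most $2\theta k$ of the sets $Z_c$.

Suppose a distribution $p'$ gives mass at least $\theta/8$ to all but $\theta k$ of these sets. Among any collection of the sets with this much mass, some guide in the support of $p'$ hits at least a $\theta/8$ fraction. After $K$ greedy choices, at most $k(1-\theta/8)^K\le\theta k$ of them remain, as required. For (a) we take $p'=p$.

**Step 3: restricting to $\Lambda$.** For a set $Z$ of guides, let $W(Z)$ be $k$ times the $p$-mass of its guides with indices in $\Lambda$. Then $\mathbf EW(Z)=p(Z)$. Since every index has mass at most $2/D$, the variance is at most $(2k/D)p(Z)$. Chebyshev's inequality gives
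$$\Pr[W(Z_c)<\theta/4]\le\frac{16k}{D\theta},\qquad\Pr[W(\text{all guides})>2]\le\frac{2k}D.$$

Declare failure if the second event occurs, or if the first occurs for more than $\theta k$ columns. By Markov's inequality, failure has probability at most $18k/(D\theta^2)\le1/k$.

Otherwise, restrict $p$ to guides with indices in $\Lambda$ and normalize. The result is a distribution $p'$ as required in Step 2. If the restriction is zero, at most $\theta k$ sets $Z_c$ exist, and $P=\emptyset$ suffices. □

**Theorem 1.** *Let $(s_{uc})$ be an $m\times k$ matrix over $\{0,\dots,T\}$, and let $0<\eta\le1/2$. In expected time polynomial in $m,k,1/\eta,L$ one can build a structure of*
$$O\big(m\log(1/\eta)\,(k+L/\eta)\big)$$
*bits that returns bounds $\underline s_{uc}\le s_{uc}\le\overline s_{uc}$ with $O(1)$ table look-ups. Call column $c$ undecided for $(u,v,\tau)$ if*
$$\underline s_{vc}-\overline s_{uc}\le\tau<\overline s_{vc}-\underline s_{uc}.$$
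*The construction also finds a set $E$ of $O(mk^2/\eta^2)$ pairs, which is not stored. For every $(u,v)\notin E$ and every integer $\tau$, at most $4\eta k$ columns are undecided.*

*Proof.* Draw one set $\Lambda$. For each user $u$, apply Lemma 3(b) with $x=s_u$ and $y_v=s_v$, and let $B_u$ be its set of exceptions.

Store exactly the rows in $\Lambda$ and the rows for which the procedure fails, and put $\underline s_u=s_u$ for them. Their expected number is at most $2m/k$. We redraw $\Lambda$ until there are at most $4m/k$, so they take $O(mL)$ bits. For every other user put $\underline s_u=x^P$.

Next, for each user $v$, apply Lemma 3(a) with $x=T-s_v$ and $y_u=T-\underline s_u$. Put $\overline s_v=T-x^P$.

For each of the two roundings, a user stores at most $K$ guides of $O(L)$ bits each. In every column she also stores $\lceil\log(K+1)\rceil$ bits, naming the guide that attains the maximum or the value $0$. This gives the size bound. An upper bound refers to one lower bound, and a lower bound refers to one exact entry, so $O(1)$ look-ups suffice.

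Let $E$ consist of the pairs with $v\in B_u$ or $u\in B_v$. Then $|E|\le2mD$. Fix $(u,v)\notin E$. An undecided column with $s_{vc}-s_{uc}\le\tau$ satisfies one of
$$\underline s_{uc}<s_{vc}-\tau\le s_{uc},\qquad\qquad s_{vc}\le\underline s_{uc}+\tau<\overline s_{vc},$$
according to whether $s_{vc}-\underline s_{uc}>\tau$ or not. These are instances of (2), with $\sigma=-\tau$, for the first and the second rounding. Each holds in at most $\eta k$ columns.

The undecided columns with $s_{vc}-s_{uc}>\tau$ are counted by the same argument applied to $(v,u,-\tau-1)$. □

The bounds are valid for every pair, including those in $E$. A query can therefore count its undecided columns and see whether it needs more information.

### 4.2 Residues for the remaining pairs

For a remaining pair we want approximate quantiles of the lags, but we cannot afford $\log T$ bits for each quantile. If many lags are close together, they share their leading digits, and each column can supply a small part of these digits. If they are spread out, the trailing digits are not needed.

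**Lemma 4.** *Let $(s_{uc})$ be an $m\times k$ matrix over $\{0,\dots,T\}$, with $2\le k\le L$ and $1/k\le\eta\le1$. In polynomial time one can compute a string of $O(L/\eta+k\sqrt L\log k)$ bits for each user, and a hint of $O(k\sqrt L)$ bits for any pair. Given the strings of $u$ and $v$, their hint and any $\tau$, one can decide whether $s_{vc}-s_{uc}\le\tau$ for all but $2\eta k$ columns in $O(k\sqrt L)$ time.*

*Proof.* Put $\ell=\lfloor\eta k\rfloor$, $b=\lceil\sqrt L\rceil$ and $H=\lceil\log(2T+1)/b\rceil=O(\sqrt L)$. Let $\mu_c$ be the least power of the $c$-th prime that is at least $2^{\lceil b/\ell\rceil}$. These moduli are pairwise coprime and have $O(b/\ell+\log k)$ bits. Any $\ell$ of them have product at least $2^b$.

The string of $u$ holds the moduli and the residues
$$\lfloor s_{uc}/2^{jb}\rfloor\bmod\mu_c\qquad(1\le c\le k,\ 0\le j<H).$$
Its length is $O(kH(b/\ell+\log k))$, which is within the claimed bound.

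For a pair $(u,v)$, sort the columns by $\lambda_c=s_{vc}-s_{uc}$ and put this order into the hint. Cut it into consecutive groups of $\ell$ columns, with a possibly shorter last group. For each full group, we show how to recover an integer $q$ between its least lag $\lambda^-$ and its greatest lag $\lambda^+$.

Let $j_0\ge0$ be least such that $\lambda^+-\lambda^-<2^{j_0b}$. Then $j_0\le H$. If $j_0=0$, take $q=\lambda^-$. Otherwise $[\lambda^-,\lambda^+]$ contains a multiple of $2^{(j_0-1)b}$, which we take as $q$.

Write $Q_j=\lfloor q/2^{jb}\rfloor$, so $Q_H\in\{-1,0\}$. For $j_0\le j<H$ and $c$ in the group we have $|\lambda_c-q|<2^{jb}$. Hence
$$\delta_{jc}=\lfloor s_{vc}/2^{jb}\rfloor-\lfloor s_{uc}/2^{jb}\rfloor-Q_j\in\{-1,0,1,2\}.$$
The hint contains $j_0$, $Q_H$ and all $\delta_{jc}$. If $j_0\ge1$, it also contains the $b$-bit digit $Q_{j_0-1}-2^bQ_{j_0}$. This is $O(\ell H+b)$ bits per group, and $O(k\sqrt L)$ bits in total.

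To decode, suppose $Q_{j+1}$ is known and $j\ge j_0$. Then $Q_j$ is one of the $2^b$ consecutive integers starting at $2^bQ_{j+1}$. The residues and the $\delta_{jc}$ give $Q_j\bmod\mu_c$ for every $c$ in the group, so the Chinese remainder theorem determines $Q_j$. Descending from $Q_H$ gives $Q_{j_0}$. This equals $q$ if $j_0=0$, and otherwise the extra digit yields $q$.

We combine moduli only until their product reaches $2^b$, so all numbers fit in $O(1)$ words. Each column needs at most one modular inverse, found in $O(\sqrt L)$ steps, and $O(1)$ operations for each $j$.

The recovered numbers satisfy $q_1\le q_2\le\cdots$. Suppose exactly $r$ of them are at most $\tau$. Then every column before group $r$ has lag at most $\tau$, and every column after group $r+1$ has lag above $\tau$. At most $2\ell$ columns remain. □

### 4.3 The summary

**Theorem 2.** *Let $1/m\le\varepsilon\le1/2$. For time-constrained cosine similarity or Pearson correlation with arbitrary real ratings, a summary of*
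$$O\big(m\,\varepsilon^{-2}\log(1/\varepsilon)\log(mT)\big)$$
*bits can be built offline in expected time polynomial in $m,n,L$. With probability at least $1-m^{-2}$, it returns $sim_\tau(u,v)$ with additive error at most $\varepsilon$ for all $u,v,\tau$ simultaneously. Queries are deterministic and take $O(\varepsilon^{-2}\log(mT))$ time.*

*Proof.* Put $1/\alpha=\lceil100/\varepsilon\rceil$ and $\eta=\alpha^2$. Then $\log(1/\alpha)=O(\log m)$ and $k_0=O(\alpha^{-2}\log m)$. We show that each part of the summary takes $O(S)$ bits, where $S=m\alpha^{-2}\log(1/\alpha)L$.

**First sample.** Draw the master sample. If the first inequality of (1) fails for some pair, give up. Otherwise store all weights and fingerprints, and apply Theorem 1 to the timestamps. Both take $O(S)$ bits. The exceptional set $E_0$ has at most $mD_0$ pairs, where $D_0=\Theta(k_0^2/\eta^2)$.

**Second sample.** Draw
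$$k_1=\lceil9\alpha^{-2}\ln(18D_0/\alpha)\rceil=O(\alpha^{-2}\log(L/\alpha))$$
master columns uniformly with replacement. Their indices take $O(\alpha^{-2}\log^2(L/\alpha))=O(S)$ bits.

Apply Lemma 2 to the uniform distribution on master columns. Each pair, except with probability $1/D_0$, satisfies on the second sample

$$\frac1{k_1}\sum_cX_c^2\le5,\qquad\max_\tau\Big|\frac1{k_1}\sum_cX_c[\lambda_c\le\tau]-G_{uv}(\tau)\Big|\le4\alpha.\tag{3}$$

This condition can be checked at the $k_0$ master lags of the pair. In expectation at most $m$ pairs of $E_0$ violate it. Redraw the second sample until at most $2m$ do.

Put these violating pairs into a sorted *patch table*. By (1), $G_{uv}$ is a difference of two nondecreasing functions with values in $[0,2]$. For each patched pair we store both functions, rounded down to multiples of $\alpha$, by their $O(1/\alpha)$ breakpoints. This gives $G_{uv}$ within $\alpha$ and takes $O(mL/\alpha)$ bits in total.

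The timestamps of the second sample are stored in one of two ways.

**Case A: $k_1>L^{1/10}$.** The bound on $k_1$ then forces $\log L=O(\log(1/\alpha))$. Hence $k_1=O(\alpha^{-2}\log(1/\alpha))$, and we store these timestamps exactly in $O(S)$ bits.

**Case B: $k_1\le L^{1/10}$.** Apply Theorem 1 to the second sample, using $O(S)$ bits. Since $1/\eta\le k_1$, its exceptional set $E_1$ has $O(mk_1^4)$ pairs.

Store the strings of Lemma 4 for all users, in $O(mL/\eta)$ bits. Store the hints of the pairs in $E_1$ in an array indexed by a minimal perfect hash function, without the keys. This takes $O(mk_1^5\sqrt L)=O(mL)$ bits.

**Queries.** Figure 1 shows the query procedure. For either sample, *Avg* is the sum of $X_c$ over the columns decided to have $\lambda_c\le\tau$, divided by the number of columns in that sample.

> **EstimateProfile**
> **Input:** users $u,v$, integer $\tau$
> 1: Compute $\hat M$ and all $X_c$ from the weights and fingerprints.
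> 2: Decide the master columns from their bounds.
> 3: **if** at most $4\eta k_0$ are undecided **then return** $\hat M\cdot Avg$
> 4: **if** $(u,v)$ is patched **then return** $\hat M$ times the stored value at $\tau$
> 5: Decide the columns of the second sample, exactly (Case A) or from their bounds (Case B).
> 6: **if** more than $4\eta k_1$ are undecided **then** fetch the hint and decide by Lemma 4
> 7: **return** $\hat M\cdot Avg$

**Figure 1: Estimating $F_{uv}(\tau)$.**

A query reaches line 4 only if $(u,v)\in E_0$. Therefore (3) holds whenever it reaches line 5. It fetches a hint only if $(u,v)\in E_1$, so the hash function is evaluated only on its keys.

In lines 3 and 7, every decided column is decided correctly, and at most a $4\eta$ fraction is undecided. By the Cauchy–Schwarz inequality and (1) or (3), omitting the undecided columns changes the average by at most $\sqrt{4\eta\cdot5}\le5\alpha$. Using the second sample adds at most $4\alpha$. Evaluating each $X_c$ to within $\alpha$ adds at most $\alpha$.

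In every case, the number $\tilde G$ that is multiplied by $\hat M$ is thus within $10\alpha$ of $G_{uv}(\tau)$. When (1) holds, using $\hat M\le2$ and $|F_{uv}(\tau)|\le1\le M$, we obtain
$$|\hat M\tilde G-F_{uv}(\tau)|\le2\,|\tilde G-F_{uv}(\tau)/M|+|\hat M-M|\le44\alpha.$$
Two calls give $sim_\tau(u,v)$ within $88\alpha<\varepsilon$.

Line 4 takes $O(\log m+1/\alpha)$ time. Lemma 4 is used only in Case B, where it takes $O(k_1\sqrt L)=O(L)$ time. Everything else takes $O(k_0+k_1)=O(\varepsilon^{-2}L)$ time. □

The same summary handles gradual decay, such as the exponential decay considered in [9].

**Corollary 1.** *Let $\kappa:\{0,\dots,T\}\to[0,1]$ be nonincreasing and chosen at query time, and put $\kappa=0$ on negative lags. If the summary of Theorem 2 is correct, then $\lceil1/\varepsilon\rceil$ queries to it give $\sum_{i\in I_u\cap I_v}a_{ui}a_{vi}\kappa(t_{vi}-t_{ui})$ within $2\varepsilon$.*

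*Proof.* Let $N=\lceil1/\varepsilon\rceil$, and round $\kappa$ down to multiples of $1/N$. Since $\sum_i|a_{ui}a_{vi}|\le1$, the sum changes by at most $\varepsilon$. The rounded function is the average of the indicators $[\kappa\ge j/N]$ for $1\le j\le N$. Each of these is a window or is identically zero. □

## 5. LOWER BOUNDS

Both bounds are for cosine similarity. They hold even if there are at most $m$ items and every rating equals $1$.

**Theorem 3.** *For $m^{-1/2}\le\varepsilon\le1/3$, every $\varepsilon$-accurate summary scheme needs $\Omega(m\varepsilon^{-2}\log(2\varepsilon^2mT))$ bits in the worst case.*

*Proof.* Let $h=\lfloor m/2\rfloor$ and $d=\lfloor1/(9\varepsilon^2)\rfloor$, so $1\le d\le h$. Take $h$ items and $h$ probe users. Probe $i$ rates only item $i$, at time $0$. Every other user rates an arbitrary set of $d$ items at arbitrary times.

For such a user $v$, the value $sim_\tau(\text{probe }i,v)$ is $d^{-1/2}\ge3\varepsilon$ if $v$ rated $i$ by time $\tau$, and is $0$ otherwise. Correct answers therefore determine the input. The number of inputs is
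$$\Big(\tbinom hd(T+1)^d\Big)^{m-h}\ge\big(3\varepsilon^2m(T+1)\big)^{dm/2}.$$
Some choice of the random bits is correct on at least two thirds of these inputs, and those inputs must have distinct summaries. □

The next proof recovers timestamps one digit at a time. It follows the idea of augmented indexing over a large alphabet, as used by Jayram and Woodruff [12].

**Theorem 4.** *Let $\varepsilon\le1/6$ and $\varepsilon^{-2}\log(T+1)\le\sqrt m$. Every $\varepsilon$-accurate scheme with separate sketches needs sketches of $\Omega(\varepsilon^{-2}\log m\log(T+1))$ bits.*

*Proof.* Let $d=\lfloor1/(36\varepsilon^2)\rfloor$ and $H=\lfloor\log(T+1)\rfloor$. Let $N$ be the largest power of two with $dHN\le m$, so $N\ge18\sqrt m$. The items are the pairs $(r,y)$ with $1\le r\le d$ and $y\in\mathbb F_2^{\log N}$.

Choose nonzero secrets $x_{rj}\in\mathbb F_2^{\log N}$ for $r\le d$ and $j\le H$. User $v$ rates all items. Her timestamp on $(r,y)$ has $H$ bits, and its $j$-th most significant bit is $\langle x_{rj},y\rangle$.

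For every $r$, $j$ and nonzero $x$ there is a probe user, who rates the $N/2$ items $(r,y)$ with $\langle x,y\rangle=1$. The probe's timestamp on such an item consists of the first $j-1$ bits of the timestamp of $v$, then a one, then zeros. This uses $1+dH(N-1)\le m$ users. Any remaining users are given fixed ratings.

With window $T$, an item counts for this probe and $v$ exactly when $\langle x,y\rangle=\langle x_{rj},y\rangle=1$. Their similarity is therefore $1/\sqrt{2d}$ if $x=x_{rj}$, and half of that otherwise. The gap exceeds $2\varepsilon$.

Fix random bits that are correct for at least two thirds of the choices of secrets. For these choices, the sketch of $v$ determines all secrets, by induction on $j$. The earlier secrets determine the probes of level $j$, and hence their sketches. Querying these sketches against that of $v$ reveals each $x_{rj}$. So the sketch of $v$ takes at least $\frac23(N-1)^{dH}$ different values. □

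*Comparison to previous work.*

Fix a small $\varepsilon$ and let $T=m^{\Theta(1)}$. The optimal numbers of bits per user for cosine similarity are then as follows.

| | Separate sketches | Joint summary |
|---|---|---|
| No time constraint [2] | $\Theta(\log m)$ | $\Theta(\log m)$ |
| All time windows | $\Theta(\log^2m)$ (Section 3, Theorem 4) | $\Theta(\log m)$ (Theorems 2 and 3) |

For general parameters, Theorem 2 improves on storing the sample when $\log(1/\varepsilon)=o(\min\{\log m,\log T\})$. It gives no improvement for polynomially small $\varepsilon$.

## 6. CONCLUSIONS

At fixed accuracy, all time-constrained weighted similarities can be stored in $O(\log(mT))$ bits per user and queried in $O(\log(mT))$ time. For cosine similarity this size is optimal. When $T=m^{\Theta(1)}$, no refinement of separate sketches can reach it.

Two questions remain open. The first is whether the factor $\log(1/\varepsilon)$ in Theorem 2 can be removed while keeping fast queries. The second arises because our queries follow pointers into other users' records. We do not know whether jointly computed records of the same size can answer a query from the records of $u$ and $v$ alone.
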